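# A short convergence proof for the block-iterative interior point algorithm with a common minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne's interior point algorithm (IPA) minimizes a sum of convex functions $h^1,\dots,h^N$ over a convex set $D\subseteq R^J$, using one summand at a time. The iterates, assumed to exist in the interior of $D$, satisfy
$$\nabla F(x^{k+1})=\nabla F(x^k)-t_n\nabla h^n(x^k).$$
We give a short proof of Byrne's convergence theorem, starting from the definitions. Suppose that the $h^n$ are lower semicontinuous on $D$ and have a common minimizer there, and that each $f^n=F-t_nh^n$ is a Bregman–Legendre function with essential domain $D$, continuous on $D$. A single induction then shows both that a given cluster point is a common minimizer and that it is the limit. The proof does not need $F$ to be Bregman–Legendre, and it allows any order in which every block recurs. We also recover the single-block theorem, and show by example that convexity of the $f^n$ is not enough when $N=2$.

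## 1. Introduction

In image reconstruction one often minimizes a convex function $h=h^1+\dots+h^N$, where $h^n$ measures the fit to the $n$th block of data, over a convex set $D\subseteq R^J$ that expresses prior constraints. Byrne [6] imposes the constraints through a second convex function $F$, whose essential domain is $D$.

**Algorithm 1.1 (The IPA).** *Choose $x^0\in\operatorname{int}D$ and scalars $t_1,\dots,t_N>0$. At step $k$ take a block $n=n(k)$ and find $x^{k+1}\in\operatorname{int}D$ with*
$$\nabla F(x^{k+1})=\nabla F(x^k)-t_n\nabla h^n(x^k). \tag{1.1}$$

The following assumptions hold throughout.

- The set $D$ has nonempty interior, and (1.1) has a solution in $\operatorname{int}D$ at every step.
- Each $h^n$ and each $f^n=F-t_nh^n$ is finite and convex on $D$ and differentiable on $\operatorname{int}D$.
- Each $f^n$ is continuous on $D$, and each $h^n$ is lower semicontinuous on $D$.
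- Every block is used infinitely often.

These are implied by the setting of [6], which works with continuous cost functions and the cyclic order $n(k)=k(\operatorname{mod}N)+1$. We take $F$ and $f^n$ to be $+\infty$ off $D$. The Bregman distance $D_g$, Bregman–Legendre functions and the properties (B1)–(B3) are defined in the appendix.

The main theorem of [6], theorem 4.1 there, supposes a common minimizer $\hat x\in D$ of the $h^n$. It draws four conclusions under accumulating hypotheses:

1. The sequence $\{D_F(\hat x,x^k)\}$ is nonincreasing.
2. If $F$ satisfies (B1), then $\{x^k\}$ is bounded.
3. If the $f^n$ are Bregman–Legendre, then every cluster point minimizes every $h^n$.
4. If $F$ is Bregman–Legendre too, then $\{x^k\}$ converges to a point of $D$.

The proof in [6] extracts $N$ nested subsequences, one for each position in the cycle, and argues that their limits coincide. It then obtains convergence by a separate argument, which depends on five auxiliary results about Bregman–Legendre functions. The same two stages, first identifying the cluster points and then showing that there is only one, form the usual scheme for Bregman methods; see [2] and [16, section 1.3].

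We merge the two stages. Fix one cluster point $x^*$, and measure its distance from $x^k$ with the function $f^{n(k)}$ of the current block. An identity for the step shows that this distance can increase only at a block that $x^*$ fails to minimize. An identity for midpoints shows that, late in the iteration, such a block cannot occur while the distance is small. Since the distance does become small, the theorem follows. There are no nested subsequences, and we need not first show that $x^{k+1}-x^k\to0$. No result of [6] is used.

The ingredients have a history. The step identity is a form of the three-point identity of Chen and Teboulle [10]. Versions of it underlie [6], Byrne's later sequential minimization framework [7, 8], and the analysis of mirror descent in [1, 2, 13]. The midpoint gap is the Jensen difference of Burbea and Rao [4], whose relation to Bregman distances is well known [15]. The role of strict convexity up to the boundary is described in [12, 16, 18].

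The closest precedent for our induction is the device of waiting for the first operator that does not fix a given cluster point. It is used by Elsner, Koltracht and Neumann [11] for paracontractions and by Bauschke and Borwein [3] for Bregman projections; see also [9]. Distances that change with the step appear in [5, 14]. Our contribution is to combine the changing distance with the midpoint bound, which reduces this device to the two inequalities (4.2) below.

## 2. Two identities

Replacing $h^n$ by $t_nh^n$ changes neither the iterates nor the minimizers of $h^n$, so from now on $t_n=1$. Then $F=f^n+h^n$, and convexity gives
$$0\leqslant D_{f^n}\leqslant D_F. \tag{2.1}$$

### 2.1. The step identity

For $z\in D$ and $n=n(k)$,
$$D_F(z,x^{k+1})+D_{f^n}(x^{k+1},x^k)+h^n(x^{k+1})=D_{f^n}(z,x^k)+h^n(z). \tag{2.2}$$
Indeed, (1.1) says that $\nabla F(x^{k+1})=\nabla f^n(x^k)$. As a function of $z$, each side of (2.2) is therefore $F(z)-\langle\nabla F(x^{k+1}),z\rangle$ plus a constant. The two sides agree at $z=x^{k+1}$.

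### 2.2. The midpoint identity

Let $g$ be convex on $D$ and differentiable on $\operatorname{int}D$. For $z,y\in D$ put
$$\Delta_g(z,y)=g(z)+g(y)-2g\Big(\frac{z+y}2\Big)\geqslant0.$$
Expanding the definitions gives, for $x\in\operatorname{int}D$,
$$D_g(z,x)+D_g(y,x)=\Delta_g(z,y)+2D_g\Big(\frac{z+y}2,x\Big)\geqslant\Delta_g(z,y). \tag{2.3}$$
The lower bound contains no gradient, so it is continuous on $D\times D$ whenever $g$ is continuous on $D$.

The Bregman–Legendre hypothesis enters only through the next two facts. The appendix derives them from the definition.

**Proposition 2.1.** *Let $g$ be a Bregman–Legendre function with essential domain $D$, continuous on $D$.*

*(a) Let $\hat x\in D$ and $y^k\in\operatorname{int}D$, with $\{D_g(\hat x,y^k)\}$ bounded. Then $\{y^k\}$ is bounded. If a subsequence tends to $y$, then $y\in D$ and $D_g(y,y^k)\to0$ along that subsequence.*

*(b) If $z,y\in D$ and $z\neq y$, then $\Delta_g(z,y)>0$.*

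## 3. Convergence of the IPA: a single block

For $N=1$ we write $F=f+h$. The next theorem contains proposition 3.1 and theorem 3.1 of [6]. It is not needed for the main theorem in section 4. The telescoping estimate in its proof is the familiar one from [2, 13].

**Theorem 3.1.** *Let $N=1$, and let $h$ be convex and continuous on $\overline D$.*

*(a) The values $h(x^k)$ are nonincreasing and tend to $\inf_{\overline D}h$. Hence every cluster point of $\{x^k\}$ minimizes $h$.*

*(b) If $h$ has exactly one minimizer $\hat x$ on $\overline D$, then $x^k\to\hat x$.*

*(c) If $h$ has a minimizer $\hat x\in D$, then $\{D_f(\hat x,x^k)\}$ and $\{D_F(\hat x,x^k)\}$ are nonincreasing, and $\{x^k\}$ is bounded if $F$ satisfies (B1). If, moreover, $f$ or $F$ is Bregman–Legendre with essential domain $D$, then $\{x^k\}$ converges to a minimizer in $D$.*

**Proof of the theorem.** (a) Taking $z=x^k$ in (2.2) gives $h(x^{k+1})\leqslant h(x^k)$. For any $z\in D$, (2.1) and (2.2) give
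$$h(x^{k+1})-h(z)\leqslant D_f(z,x^k)-D_f(z,x^{k+1}).$$
Summing, we get $k\,(h(x^k)-h(z))\leqslant D_f(z,x^0)$. Together with the continuity of $h$, this proves (a).

(b) Fix $r>0$. There is $\delta>0$ with $h\geqslant h(\hat x)+\delta$ on the compact set $\{x\in\overline D:\|x-\hat x\|=r\}$. By convexity the same bound holds at all points of $\overline D$ farther from $\hat x$. So (a) gives $\|x^k-\hat x\|<r$ for large $k$.

(c) For every minimizer $z\in D$, (2.1) and (2.2) give
$$D_f(z,x^{k+1})\leqslant D_F(z,x^{k+1})\leqslant D_f(z,x^k)\leqslant D_F(z,x^k). \tag{3.1}$$
This proves the first two assertions. Now let $g\in\{f,F\}$ be Bregman–Legendre. By proposition 2.1(a), $\{x^k\}$ is bounded and its cluster points lie in $D$. If $x^*$ is one of them, then $\liminf D_g(x^*,x^k)=0$. Since $x^*$ is a minimizer, (2.3) and (3.1) give
$$\Delta_g(x^*,x^k)\leqslant D_g(x^*,x^k)\to0.$$
By continuity and proposition 2.1(b), there is no other cluster point. □

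## 4. Convergence of the IPA: any number of blocks

The following theorem contains all four conclusions of theorem 4.1 of [6].

**Theorem 4.1.** *Let $\hat x\in D$ minimize every $h^n$ over $D$. Then $\{D_F(\hat x,x^k)\}$ is nonincreasing, and $\{x^k\}$ is bounded if $F$ satisfies (B1). If every $f^n$ is Bregman–Legendre with essential domain $D$, then $\{x^k\}$ converges to a point $x^*\in D$ with $h^n(x^*)=h^n(\hat x)$ for all $n$.*

**Proof of the theorem.** Subtracting constants, we may assume that $h^n\geqslant h^n(\hat x)=0$ for all $n$. Put
$$c_k=D_{f^{n(k)}}(x^{k+1},x^k)+h^{n(k)}(x^{k+1})\geqslant0.$$
With $z=\hat x$, (2.1) and (2.2) give
$$D_F(\hat x,x^{k+1})+c_k\leqslant D_F(\hat x,x^k). \tag{4.1}$$
This proves the first two assertions and shows that $c_k\to0$.

Now let every $f^n$ be Bregman–Legendre. Since $D_{f^n}(\hat x,x^k)\leqslant D_F(\hat x,x^0)$ for all $n$ and $k$, proposition 2.1(a) applies to each $f^n$. Thus the closure $K$ of the set of iterates is a compact subset of $D$. Fix a cluster point $x^*$ and put
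$$e_k=D_{f^{n(k)}}(x^*,x^k),\qquad \phi_n(y)=\Delta_{f^n}(x^*,y)+h^n(y).$$
By proposition 2.1(a), $\liminf e_k=0$. By proposition 2.1(b), the lower semicontinuous function $\phi_n$ is positive on $K\setminus\{x^*\}$. The two identities give
$$e_{k+1}\leqslant e_k+h^{n(k)}(x^*),\qquad \phi_{n(k)}(x^{k+1})\leqslant e_k+c_k. \tag{4.2}$$
The first inequality is (2.2) at $z=x^*$, combined with $e_{k+1}\leqslant D_F(x^*,x^{k+1})$. The second is (2.3) with $(z,y,x)=(x^*,x^{k+1},x^k)$.

If $h^n(x^*)>0$, then $\phi_n$ is positive on all of $K$. So there is $\epsilon>0$ such that $\phi_n\geqslant2\epsilon$ on $K$ for every such $n$. Choose $k_0$ with $e_{k_0}<\epsilon$ and with $c_k<\epsilon$ for all $k\geqslant k_0$. For $k\geqslant k_0$, the second inequality in (4.2) and then the first give
$$e_k<\epsilon\quad\Longrightarrow\quad h^{n(k)}(x^*)=0\quad\Longrightarrow\quad e_{k+1}\leqslant e_k.$$
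By induction, all three statements hold for every $k\geqslant k_0$.

Every block recurs, so $h^n(x^*)=0$ for all $n$. The sequence $\{e_k\}$ is eventually nonincreasing, so $e_k\to0$. By (4.2), $\min_n\phi_n(x^{k+1})\to0$. Since $\min_n\phi_n$ is lower semicontinuous on $K$ and positive except at $x^*$, we conclude that $x^k\to x^*$. □

## 5. An example with two blocks

For one block it is enough that either $f$ or $F$ be Bregman–Legendre. The following example shows that, for two blocks, the hypothesis on $F$ alone is not enough. The hypotheses of theorem 4.1 of [6] must therefore be read cumulatively, as in section 1 and in the proof given there.

Let $D$ be the closed non-negative quadrant of $R^2$, and write $x_+=x_1+x_2$ and $0\log0=0$. Take
$$F(x)=\sum_{j=1}^2(x_j\log x_j-x_j),$$
which is Bregman–Legendre [3]. With $p^1=(1/3,2/3)$ and $p^2=(2/3,1/3)$, let
$$h^n(x)=\sum_{j=1}^2x_j\log\frac{x_j}{x_+p^n_j}.$$
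This is the Kullback–Leibler distance $KL(x,x_+p^n)$, so it is convex and non-negative. It is continuous on $D$, and $\hat x=0$ is a common minimizer. With $t_n=1$, the functions
$$f^n(x)=x_+\log x_+-x_++\sum_{j=1}^2x_j\log p^n_j$$
are convex and continuous on $D$, but not strictly convex. Equation (1.1) becomes $x^{k+1}=x^k_+\,p^{n(k)}$. If $x^0_+=1$ and the order is cyclic, the iterates alternate between $p^1$ and $p^2$ forever. Neither point is a common minimizer.

## 6. Summary and conclusions

When the blocks have a common minimizer in $D$ and the $f^n$ are Bregman–Legendre, convergence of the IPA follows from two identities and one induction. Besides proposition 2.1 and these identities, the argument uses only that a positive lower semicontinuous function on a compact set has a positive minimum. It requires neither the cyclic order nor the Bregman–Legendre property of $F$. We make no claim about several blocks without a common minimizer.

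## Appendix. Bregman–Legendre functions

### A.1. Definitions

Let $g$ be a proper convex function with essential domain $D$, differentiable on the nonempty set $\operatorname{int}D$. Its gradient is then continuous there [17, corollary 25.5.1]. The *Bregman distance* is
$$D_g(z,x)=g(z)-g(x)-\langle\nabla g(x),z-x\rangle\geqslant0,\qquad x\in\operatorname{int}D.$$

A closed function $g$ of this kind is *Legendre* if it is strictly convex on $\operatorname{int}D$ and *essentially smooth*. The latter means that $\|\nabla g(y^k)\|\to\infty$ whenever interior points $y^k$ tend to a boundary point of $D$. A Legendre function is *Bregman–Legendre* [3, 6] if it has the following properties, in which $x^k,y^k$ denote points of $\operatorname{int}D$.

**(B1)** For each $x\in D$, the sublevel sets of $D_g(x,\cdot)$ are bounded.

**(B2)** If $x\in D\setminus\operatorname{int}D$, $y^k\to y\in\operatorname{bd}D$ and $\{D_g(x,y^k)\}$ is bounded, then $y\in D$ and $D_g(y,y^k)\to0$.

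**(B3)** If $x^k\to x$ and $y^k\to y$, with $x,y\in D\setminus\operatorname{int}D$, and $D_g(x^k,y^k)\to0$, then $x=y$.

### A.2. Proof of proposition 2.1

(a) Boundedness is (B1). Pass to a subsequence with $y^k\to y$. If $y\in\operatorname{int}D$, the claim follows from the continuity of $g$ and $\nabla g$. If $y\in\operatorname{bd}D$ and $\hat x\notin\operatorname{int}D$, the claim is (B2).

The remaining case, $y\in\operatorname{bd}D$ and $\hat x\in\operatorname{int}D$, cannot occur. For all $u$ in a small closed ball about $0$, the inequality $D_g(\hat x+u,y^k)\geqslant0$ reads
$$\langle\nabla g(y^k),u\rangle\leqslant D_g(\hat x,y^k)+g(\hat x+u)-g(\hat x).$$
The right side is bounded uniformly in $k$ and $u$. So $\{\nabla g(y^k)\}$ is bounded, contrary to essential smoothness.

(b) Suppose that $z\neq y$ and $\Delta_g(z,y)=0$. Then $g$ is affine on the segment $[z,y]$. By strict convexity on $\operatorname{int}D$, this segment lies in $D\setminus\operatorname{int}D$. Choose interior points $y^k\to y$; the midpoints $m^k=(z+y^k)/2$ are also interior. By (2.3) with $x=m^k$, and by continuity,
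$$D_g(y^k,m^k)\leqslant\Delta_g(z,y^k)\to0.$$
Now (B3) gives $y=(z+y)/2$, a contradiction. □

## References

[1] Azizan N, Lale S and Hassibi B 2019 Stochastic mirror descent on overparameterized nonlinear models: convergence, implicit regularization, and generalization *Preprint* arXiv:1906.03830

[2] Bauschke H H, Bolte J and Teboulle M 2017 A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications *Math. Oper. Res.* **42** 330–48

[3] Bauschke H H and Borwein J M 1997 Legendre functions and the method of random Bregman projections *J. Convex Anal.* **4** 27–67

[4] Burbea J and Rao C R 1982 On the convexity of some divergence measures based on entropy functions *IEEE Trans. Inf. Theory* **28** 489–95

[5] Byrne C 1999 Iterative projection onto convex sets using multiple Bregman distances *Inverse Problems* **15** 1295–313

[6] Byrne C 2000 Block-iterative interior point optimization methods for image reconstruction from limited data *Inverse Problems* **16** 1405–19

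[7] Byrne C 2008 Sequential unconstrained minimization algorithms for constrained optimization *Inverse Problems* **24** 015013

[8] Byrne C 2008 Block-iterative algorithms *Preprint* University of Massachusetts Lowell

[9] Censor Y and Reich S 1996 Iterations of paracontractions and firmly nonexpansive operators with applications to feasibility and optimization *Optimization* **37** 323–39

[10] Chen G and Teboulle M 1993 Convergence analysis of a proximal-like minimization algorithm using Bregman functions *SIAM J. Optim.* **3** 538–43

[11] Elsner L, Koltracht I and Neumann M 1992 Convergence of sequential and asynchronous nonlinear paracontractions *Numer. Math.* **62** 305–19

[12] Kiwiel K C 1997 Free-steering relaxation methods for problems with strictly convex costs and linear constraints *Math. Oper. Res.* **22** 326–49

[13] Lu H, Freund R M and Nesterov Y 2018 Relatively smooth convex optimization by first-order methods, and applications *SIAM J. Optim.* **28** 333–54

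[14] Nguyen Q V 2016 Variable quasi-Bregman monotone sequences *Numer. Algorithms* **73** 1107–30

[15] Nielsen F and Boltz S 2010 The Burbea–Rao and Bhattacharyya centroids *Preprint* arXiv:1004.5049

[16] Pauwels E 2023 On the nature of Bregman functions *Preprint* arXiv:2302.02689

[17] Rockafellar R T 1970 *Convex Analysis* (Princeton, NJ: Princeton University Press)

[18] Solodov M V and Svaiter B F 2000 An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions *Math. Oper. Res.* **25** 214–30
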